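\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A Short Consistency Proof for Bayesian Regularization of Gaussian Graphical Models with Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the IRO-BAGUS algorithm of Byrd, Nghiem and McGee, which estimates a Gaussian precision matrix from mismeasured data by alternating imputation with spike-and-slab regularization. Their consistency argument rests on the general theory of imputation-regularized optimization and on the consistency theory of BAGUS. We give an elementary proof that uses neither. Imputation shrinks the Kullback--Leibler divergence from the truth by an explicit factor, and sampling and regularization perturb it only slightly. The proof gives consistency in Frobenius norm from any starting value and needs only part of the original assumptions. The original statement needs two qualifications, and we show that it is false without them. A burn-in is required unless the starting value is consistent. The range $\log t=O(n)$ is valid for each iterate separately, but for the maximum over iterates it must be $\log t=o(n)$.
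\end{abstract}

\section{Introduction}

In a Gaussian graphical model, conditional independence is read from the zeros of the precision matrix. Additive measurement error changes that matrix, so an estimator designed for clean data converges to the wrong target. Known remedies include adjusting the sample covariance inside a penalized likelihood \cite{loh2015} and building the error into a fully Bayesian analysis \cite{shi2021}. Byrd, Nghiem and McGee \cite{byrd} repeatedly impute the clean data and refit. Their procedure, IRO-BAGUS, places the spike-and-slab estimator BAGUS \cite{gan2019} inside the imputation-regularized optimization (IRO) algorithm of \cite{liang2018}.

Theorem 1 of \cite{byrd} asserts that, if the true precision matrix has spectral norm at most $B$, the $t$-th iterate is uniformly consistent for it when $\log t=O(n)$. The argument there, which is the only one we know, invokes the consistency of BAGUS and checks five conditions of \cite{liang2018}, including envelope and metric entropy conditions for a uniform law of large numbers. In that framework each iteration estimates the population update of the preceding iterate. One must still show that these updates approach the truth, and \cite{byrd} does not address this point.

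The closest work to our approach concerns the EM algorithm. The plan of proving a population contraction and then bounding the sampling error is that of \cite{bwy2017}. The inequality behind our contraction, \eqref{eq:CT} below, goes back to Csisz\'ar and Tusn\'ady \cite{ct1984}; see \cite{aubin2022} for a treatment by mirror descent. Hosseintabar et al.\ \cite{diffem} obtain linear convergence of EM for corrupted data, with fresh observations at every iteration, by assuming that the corruption reduces divergence by at most a constant factor. A similar condition number appears in \cite{modi}. The use of a spectral bound to make the Gaussian loss strongly convex is taken from \cite{loh2017,gan2019}.

We observe that the spectral bound already present in the BAGUS prior yields an inequality of the kind assumed in \cite{diffem}, on the whole parameter space. We also observe that enforcing this bound never increases the divergence from the truth. Consistency then reduces to one scalar recursion. The tools are Jensen's inequality, Taylor's formula, a chi-squared tail bound and a net of the sphere. We finish with examples showing that the qualifications in our statement are needed.

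\section{The Contaminated Model}

We observe $w_i=x_i+u_i\in\mathbb{R}^d$ for $i=1,\dots,n$, where $d\ge2$ and the vectors $x_i\sim N_d(0,\Sigma_x)$ and $u_i\sim N_d(0,\Sigma_u)$ are all independent. Both covariances are positive definite. The matrix $\Sigma_u$ is known, and it need not be diagonal. Write $\Sigma_w=\Sigma_x+\Sigma_u$ and $\Omega_u=\Sigma_u^{-1}$. The target is $\Omega_x=\Sigma_x^{-1}$.

We denote the spectral, Frobenius and entrywise $L_1$ norms by $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|_1$. The parameter space is
\[
\Theta=\{\Omega:\ 0\prec\Omega\preceq BI\}.
\]
The dimension, the matrices and the hyperparameters may vary with $n$. We take $B$ fixed and $\|\Sigma_u\|$ bounded; the constants in the proof in \cite{byrd} likewise depend on $B$ and $\Sigma_u$. Set
\[
\kappa=1+B\|\Sigma_u\|,\qquad V=\tr(\Omega_u\Sigma_w).
\]

For positive definite $P$ and $Q$, let $\rho(P,Q)\ge0$ be the square root of Stein's loss,
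\[
\rho^2(P,Q)=\tr(PQ^{-1})-\log\det(PQ^{-1})-d=2\KL\big(N_d(0,P)\,\|\,N_d(0,Q)\big).
\]
The definition gives $\rho(P,Q)=\rho(Q^{-1},P^{-1})=\rho(MPM^T,MQM^T)$ for every invertible $M$.

\section{The IRO-BAGUS Algorithm}

The algorithm starts from some $\Omega^{(0)}\in\Theta$, which may depend on the data, and alternates the two steps below. The \emph{naive start} used in \cite{byrd} is the regularization step applied to $n^{-1}\sum_i w_iw_i^T$.

\subsection{The Imputation Step}

For $\Omega\in\Theta$ define
\[
C=(\Omega+\Omega_u)^{-1},\qquad A=C\Omega_u,\qquad F(\Omega)=A\Sigma_wA^T+C.
\]
If $\Omega$ were the true precision matrix, the law of $x_i$ given $w_i$ would be $N_d(Aw_i,C)$. Let $C_t,A_t,F_t$ be the values at $\Omega=\Omega^{(t-1)}$. Iteration $t$ draws fresh independent standard normal vectors $z_i^{(t)}$ and computes
\[
x_i^{(t)}=A_tw_i+C_t^{1/2}z_i^{(t)},\qquad S_t=\frac1n\sum_{i=1}^n x_i^{(t)}x_i^{(t)T}.
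\]
The same observations $w_i$ are used in every iteration.

\subsection{The Regularization Step}

BAGUS gives the diagonal entries an exponential prior with rate $\tau$, and the off-diagonal entries the prior
\[
\pi(\omega)=\frac{\eta}{2v_1}e^{-|\omega|/v_1}+\frac{1-\eta}{2v_0}e^{-|\omega|/v_0},\qquad 0<v_0<v_1,\quad 0<\eta<1,
\]
all restricted to $\Theta$. For a sample covariance $S$, the posterior modes are the minimizers over $\Theta$ of $f_S+J$, where
\[
f_S(\Omega)=\tr(S\Omega)-\log\det\Omega,\qquad
J(\Omega)=\frac2n\Big(\tau\sum_i\omega_{ii}-\sum_{i<j}\log\pi(\omega_{ij})\Big).
\]
A minimizer exists because the objective is continuous and tends to infinity as $\det\Omega\to0$. The iterate $\Omega^{(t)}$ is any measurable choice of minimizer for $S=S_t$. The hyperparameters enter our analysis only through
\[
\lambda=\max\Big\{\frac1{nv_1},\frac{2\tau}{n}\Big\},\qquad r=\frac{(1-\eta)v_1}{\eta v_0}.
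\]

\subsection{Consistency of the Iterates}

\begin{theorem}\label{thm:main}
Assume that $\|\Omega_x\|\le B$ and that
\begin{equation}\label{eq:hyp}
\lambda=O\big(\sqrt{\log d/n}\big),\qquad \log(1+r)=O(\log d),\qquad d^2\log d=o(n).
\end{equation}
Let $t_n\le T_n$ be integers with $t_n-2\kappa^2\log V\to\infty$ and $\log T_n=o(n)$. Then, for any starting value and any $\varepsilon>0$,
\begin{align}
\sup_{t\ge t_n}\ \PP\big(\|\Omega^{(t)}-\Omega_x\|_F>\varepsilon\big)&\to0,\label{eq:each}\\
\PP\Big(\max_{t_n\le t\le T_n}\|\Omega^{(t)}-\Omega_x\|_F>\varepsilon\Big)&\to0.\label{eq:all}
\end{align}
If also $\rho(\Omega^{(0)},\Omega_x)\to0$ in probability, both conclusions hold with the lower limit $t_n$ replaced by $0$.
\end{theorem}

The Appendix contains the proof, with the finite-sample bound \eqref{eq:finite}. The two conclusions correspond to the two meanings of uniformity in $t$. The first has no upper limit on $t$, so it includes the range $\log t=O(n)$. The second implies that the average of the iterates from $t_n$ to $T_n$, which is the estimate reported in practice, is consistent. Both carry over to the spectral and entrywise maximum norms. If the eigenvalues of $\Sigma_u$ stay away from zero and the variances of $x_i$ are bounded, then $V=O(d)$ and the burn-in is logarithmic in the dimension.

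The assumptions of \cite{byrd} imply \eqref{eq:hyp}, as we verify in Section \ref{sec:assumptions}. This includes the restriction on the dimension. Although that paper is motivated by the case $d>n$, its Assumption 3 places the parameter space in an $L_1$ ball of radius $O(n^\alpha)$ with $\alpha\le1/2$, which forces $d=O(n^{1/3})$. We do not use its conditions on sparsity, on row-sum norms, or the inequality $B<\sqrt{2nv_0}$.

\section{Counterexamples}

The first two examples below satisfy every assumption of \cite{byrd}. They show that its Theorem 1 is false if it is read as including the early iterates, or as bounding the maximum error over $\log t=O(n)$. The other two concern weaker readings of its Assumption 3, in which only the true matrix, or only its off-diagonal part, has to lie in the $L_1$ ball.

\begin{proposition}\label{prop:ex}
Take $\Sigma_u=I$, $B=3$ and the naive start. In each case below, the hyperparameters can be chosen so that Assumptions 1 and 2 of \cite{byrd} hold for large $n$ and the stated failure occurs.
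\begin{enumerate}
\item[(i)] Let $d=2$ and $\Omega_x=I$. Then $\Omega^{(1)}\to\frac9{14}I$ in probability, and no iterate with a fixed index is consistent.
\item[(ii)] Let $d=2$ and $\Omega_x=I$. For some $T_n$ with $\log T_n\asymp n$, with probability tending to one, $\max_{T_n/2\le t\le T_n}\|\Omega^{(t)}-\Omega_x\|>1/2$.
\item[(iii)] There are $\Omega_x$ with $|\Omega_x|_1=O(n^{1/2})$ such that, along any sequence of indices $t\ge1$, with probability tending to one, $\max_{s\in\{t-1,t\}}\|\Omega^{(s)}-\Omega_x\|_F>1/2$.
\item[(iv)] Let $d=n^3$ and $\Omega_x=I$. Along any sequence of indices $t\ge1$, with probability tending to one, $\|\Omega^{(t)}-\Omega_x\|>1/2$.
\end{enumerate}
\end{proposition}

These examples play no part in the proof of Theorem \ref{thm:main}.

\section{Conclusion}

The consistency of IRO-BAGUS comes from the spectral bound in its prior. The bound limits how much divergence the measurement error can hide, and so each imputation removes a fixed fraction of the remaining divergence. In the regime of the original theorem, the spike-and-slab penalty is a small perturbation. We make no consistency claim for $d>n$. Proposition \ref{prop:ex}(iv) shows that a spectral norm result there would need further conditions, and we leave entrywise consistency in that regime open.

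\section{Appendix}

\subsection{Assumptions}\label{sec:assumptions}

Put $\ell=\sqrt{\log d/n}$. Assumption 2 of \cite{byrd} includes, for positive constants $a_1,\epsilon_0,\epsilon_1$,
\begin{equation}\label{eq:theirs}
\frac1{nv_1}=a_1(1-\epsilon_0)\ell,\qquad \frac{2\tau}n\le a_1\ell,\qquad \frac{rv_1}{v_0}\le d^{\epsilon_1}.
\end{equation}
Hence $\lambda\le a_1\ell$ and $r\le d^{\epsilon_1}$, which gives the first two parts of \eqref{eq:hyp}.

For the third part, let $k>d/2$ be the largest power of two not exceeding $d$. Let $H$ be the symmetric Sylvester--Hadamard matrix of order $k$, padded with zeros to order $d$. Then $\|H\|=\sqrt k$, so the two matrices $\frac B2I\pm\frac{B}{4\sqrt k}H$ lie in $\Theta$. Their $L_1$ distance is $Bk^{3/2}/2$. If $\Theta$ lies in an $L_1$ ball of radius $O(n^\alpha)$, it follows that $d=O(n^{2\alpha/3})$. Thus \eqref{eq:hyp} holds for all $0\le\alpha\le1/2$.

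Suppose instead that Assumption 3 is read as requiring only $|\Omega_x|_1=O(n^\alpha)$. The exponential moment condition in \cite{byrd} bounds the variances $(\Sigma_x)_{jj}$, and $(\Omega_x)_{jj}\ge1/(\Sigma_x)_{jj}$, so $d=O(n^\alpha)$. Then \eqref{eq:hyp} holds for every $\alpha<1/2$, while at $\alpha=1/2$ Frobenius consistency fails by Proposition \ref{prop:ex}(iii).

\subsection{Proof of Theorem \ref{thm:main}}

We first record two properties of $\rho$. We then follow one iteration from $\Omega^{(t-1)}$ to $F_t$, from $F_t$ to $S_t$, and from $S_t$ to $\Omega^{(t)}$.

Put $E=P-Q$ and $Q_s=Q+sE$. Taylor's formula for $s\mapsto-\log\det Q_s$, used in the same way in \cite{rothman2008}, gives
\begin{equation}\label{eq:taylor}
\rho^2(P,Q)=\int_0^1(1-s)\tr\big[(Q_s^{-1}E)^2\big]\,ds.
\end{equation}
The integrand is monotone in $Q_s^{-1}$, since $0\preceq M\preceq N$ implies $\tr(MEME)\le\tr(NEME)\le\tr(NENE)$. In particular,
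\begin{equation}\label{eq:frob}
\frac{\|P-Q\|_F}{\sqrt2\,c_2}\le\rho(P,Q)\le\frac{\|P-Q\|_F}{\sqrt2\,c_1}
\qquad\text{if }0\prec c_1I\preceq P,Q\preceq c_2I.
\end{equation}
The second property is a substitute for the triangle inequality.

\begin{lemma}\label{lem:tri}
For positive definite $P,Q,R$, we have $2+\rho(P,R)\le\big(2+\rho(P,Q)\big)\big(1+\rho(Q,R)\big)$.
\end{lemma}

\begin{proof}
By invariance we may take $Q=I$. Let $x=\rho(P,I)$ and $y=\rho(I,R)=\rho(R^{-1},I)$. Since $\mu-1-\log\mu\ge(\sqrt\mu-1)^2$ for $\mu>0$, the matrix $U=P^{1/2}-I$ has $\|U\|_F\le x$. Hence $\|P-I\|_F=\|2U+U^2\|_F\le x(2+x)$, and likewise $\|R^{-1}-I\|_F\le y(2+y)$. Expanding the definition and applying Cauchy--Schwarz,
\begin{align*}
\rho^2(P,R)&=x^2+y^2+\tr\big[(P-I)(R^{-1}-I)\big]\\
&\le x^2+2x(2+x)y+(1+x)^2y^2\ \le\ \big(x+(2+x)y\big)^2.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Imputation]\label{lem:imp}
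For every $\Omega\in\Theta$,
\[
\rho^2(\Sigma_x,F(\Omega))\le(1-\kappa^{-2})\,\rho^2(\Sigma_x,\Omega^{-1})
\qquad\text{and}\qquad \rho^2(\Sigma_x,F(\Omega))\le2\kappa V.
\]
\end{lemma}

\begin{proof}
Write $F=F(\Omega)$. Let $p,q,\varphi$ be the centered normal densities with covariances $\Sigma_x,\Omega^{-1},\Sigma_u$, and let $\bar p=p*\varphi$ and $\bar q=q*\varphi$. Draw $w$ from $\bar p$ and impute it using $\Omega$. The result has law $N_d(0,F)$, and by Bayes' rule its density $q^+$ satisfies
\[
\log\frac{q^+(x)}{q(x)}=\log\int\varphi(w-x)\frac{\bar p(w)}{\bar q(w)}\,dw\ \ge\ \int\varphi(w-x)\log\frac{\bar p(w)}{\bar q(w)}\,dw,
\]
where the last step is Jensen's inequality. All the log ratios are quadratic polynomials, so we may integrate against $p$. This gives $\KL(p\|q)-\KL(p\|q^+)\ge\KL(\bar p\|\bar q)$, that is,
\begin{equation}\label{eq:CT}
\rho^2(\Sigma_x,F)\le\rho^2(\Sigma_x,\Omega^{-1})-\rho^2(\Sigma_x+\Sigma_u,\ \Omega^{-1}+\Sigma_u).
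\end{equation}
Every $Q_s$ on the segment from $\Omega^{-1}$ to $\Sigma_x$ satisfies $Q_s\succeq B^{-1}I$, and therefore $Q_s+\Sigma_u\preceq\kappa Q_s$. By \eqref{eq:taylor}, the term subtracted in \eqref{eq:CT} is at least $\kappa^{-2}\rho^2(\Sigma_x,\Omega^{-1})$. This proves the first claim.

For the second, note that $F^{-1}\preceq\Omega+\Omega_u\preceq\kappa\Omega_u$ and $\Omega_x\preceq\kappa\Omega_u$. Also $C\preceq\Sigma_u$ and $A^T\Omega_uA\preceq A^TC^{-1}A=\Omega_uC\Omega_u\preceq\Omega_u$, so $\tr(\Omega_uF)\le V+d$. Adding $\rho^2(F,\Sigma_x)\ge0$ cancels the log determinant, and we get
\[
\rho^2(\Sigma_x,F)\le\tr(\Sigma_xF^{-1})+\tr(F\Omega_x)\le\kappa(V-d)+\kappa(V+d).\qedhere
\]
\end{proof}

Stack $\Sigma_w^{-1/2}w_i$ and $z_i^{(t)}$ into a vector $g_i\in\mathbb{R}^{2d}$. For each fixed $t$ these $n$ vectors are independent and standard normal. Let $G_t=n^{-1}\sum_ig_ig_i^T$ and $\xi_t=\|G_t-I\|_F$.

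\begin{lemma}[Sampling]\label{lem:samp}
Let $0<\delta\le1/4$. If $\xi_t\le\delta$, then $S_t\succ0$ and $\rho(F_t,S_t)\le\delta$. Moreover, $\PP(\xi_t>\delta)\le\exp(5d^2-n\delta^2/32)$.
\end{lemma}

\begin{proof}
The $d\times2d$ matrix $U=F_t^{-1/2}\big[A_t\Sigma_w^{1/2},\ C_t^{1/2}\big]$ satisfies $UU^T=I$. Hence
\begin{equation}\label{eq:path}
\|F_t^{-1/2}S_tF_t^{-1/2}-I\|_F=\|U(G_t-I)U^T\|_F\le\xi_t.
\end{equation}
This holds for every realization, so the dependence of $U$ on the data does not matter. Invariance and \eqref{eq:frob} with $c_1=3/4$ give the first claim.

The tail bound is the standard net argument. For standard normal $\zeta$ and $|s|\le1/4$, we have $\EE e^{s(\zeta^2-1)}=e^{-s}(1-2s)^{-1/2}\le e^{2s^2}$. Fix a symmetric $M$ with $\|M\|_F=1$. Diagonalizing $M$ gives $\EE e^{sn\tr[M(G_t-I)]}\le e^{2ns^2}$. Markov's inequality with $s=\delta/8$ then gives $\PP(\tr[M(G_t-I)]>\delta/2)\le e^{-n\delta^2/32}$. These $M$ form the unit sphere of a space of dimension $d(2d+1)\le3d^2$. By comparison of volumes, the sphere has a $1/2$-net with at most $5^{3d^2}\le e^{5d^2}$ points. Since $\xi_t$ is at most twice the maximum of $\tr[M(G_t-I)]$ over the net, a union bound completes the proof.
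\end{proof}

For $S\succ0$, let $S_+$ be obtained from $S$ by raising every eigenvalue below $1/B$ to $1/B$. Put
\[
\beta=d\Big(\sqrt2\,B\lambda+\sqrt{\log(1+r)/n}\Big).
\]

\begin{lemma}[Regularization]\label{lem:reg}
If $S\succ0$ and $\hat\Omega$ minimizes $f_S+J$ over $\Theta$, then
\[
\rho(\Sigma_x,S_+)\le\rho(\Sigma_x,S)\qquad\text{and}\qquad\rho(S_+,\hat\Omega^{-1})\le\beta.
\]
\end{lemma}

\begin{proof}
Let $s_j$ be the eigenvalues of $S$, and let $\sigma_j\ge1/B$ be the diagonal entries of $\Sigma_x$ in an orthonormal eigenbasis of $S$. Up to a term free of $S$, the loss $\rho^2(\Sigma_x,S)$ equals $\sum_j(\sigma_j/s_j+\log s_j)$. The $j$-th summand decreases on $0<s_j\le\sigma_j$, which proves the first claim.

Let $\bar\Omega=S_+^{-1}\in\Theta$. Since $S_+-S\succeq0$ and $(S_+-S)\bar\Omega=B(S_+-S)$, every $\Omega\in\Theta$ satisfies
\begin{equation}\label{eq:gap}
f_S(\Omega)-f_S(\bar\Omega)=\rho^2(\Omega,\bar\Omega)+\tr\big[(S_+-S)(BI-\Omega)\big]\ge\rho^2(\Omega,\bar\Omega).
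\end{equation}
Next,
\[
-\log\pi(\omega)=\log\frac{2v_1}\eta+\frac{|\omega|}{v_1}-\log\big(1+re^{-|\omega|(1/v_0-1/v_1)}\big),
\]
and the last logarithm lies in $[0,\log(1+r)]$. Let $y=\rho(\hat\Omega,\bar\Omega)=\rho(S_+,\hat\Omega^{-1})$. By \eqref{eq:gap} and the minimality of $\hat\Omega$,
\[
y^2\le J(\bar\Omega)-J(\hat\Omega)\le\lambda|\hat\Omega-\bar\Omega|_1+\frac{d^2}n\log(1+r).
\]
By \eqref{eq:frob}, $|\hat\Omega-\bar\Omega|_1\le d\|\hat\Omega-\bar\Omega\|_F\le\sqrt2\,Bdy$. Solving the quadratic inequality gives $y\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $e_t=\rho(\Sigma_x,(\Omega^{(t)})^{-1})=\rho(\Omega^{(t)},\Omega_x)$. By \eqref{eq:frob}, $\|\Omega^{(t)}-\Omega_x\|_F\le\sqrt2\,Be_t$. Suppose $\beta\le\delta\le1/(12\kappa^2)$, and call iteration $t$ \emph{good} if $\xi_t\le\delta$. At a good iteration, Lemmas \ref{lem:tri}, \ref{lem:reg} and \ref{lem:samp} give
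\[
2+e_t\le(1+\delta)\big(2+\rho(\Sigma_x,S_t)\big)\le(1+\delta)^2\big(2+\rho(\Sigma_x,F_t)\big).
\]
Now $(1+\delta)^2\le1+3\delta\le1+1/(4\kappa^2)$ and $\sqrt{1-\kappa^{-2}}\le1-1/(2\kappa^2)$. The two parts of Lemma \ref{lem:imp} therefore yield
\begin{equation}\label{eq:rec}
e_t\le\Big(1-\frac1{4\kappa^2}\Big)e_{t-1}+6\delta
\qquad\text{and}\qquad e_t\le\tfrac54\sqrt{2\kappa V}+6\delta.
\end{equation}
Suppose that iterations $t-m+1,\dots,t$ are good, where $1\le m\le t$. Use the second bound at the earliest of them and the first bound afterwards. Summing the geometric series gives
\begin{equation}\label{eq:finite}
\|\Omega^{(t)}-\Omega_x\|_F\le4B\sqrt{\kappa V}\,e^{-m/(4\kappa^2)}+34B\kappa^2\delta.
\end{equation}

Take $m=t_n$ and $\delta=\max\big\{\beta,\ \sqrt{32(5d^2+\log(nT_n))/n}\big\}$. By the hypotheses, $\delta\to0$ and the right side of \eqref{eq:finite} tends to zero. By Lemma \ref{lem:samp}, any given set of at most $T_n$ iterations is entirely good with probability at least $1-1/n$. The set $\{t-t_n+1,\dots,t\}$ gives \eqref{eq:each}, and the set $\{1,\dots,T_n\}$ gives \eqref{eq:all}. When the latter set is good, \eqref{eq:rec} also gives $e_t\le e_0+24\kappa^2\delta$ for all $t\le T_n$, which proves the last assertion.
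\end{proof}

The same lemmas cover two variants of the statement.

\begin{remark}[Local modes]
Under \eqref{eq:theirs}, the slope of $-\log\pi$ is at most $1/v_1+r/v_0\le(1+d^{\epsilon_1})/v_1$. Let $\hat\Omega$ be only a local minimizer. Moving it slightly towards $\bar\Omega$ and using the convexity of $f_S$ gives $f_S(\hat\Omega)-f_S(\bar\Omega)\le\lambda(1+d^{\epsilon_1})|\hat\Omega-\bar\Omega|_1$. So Lemma \ref{lem:reg} holds with $\beta=\sqrt2B\lambda d(1+d^{\epsilon_1})$. When $d=O(n^{1/3})$ and $\epsilon_1<1/2$, this tends to zero, and Theorem \ref{thm:main} holds for arbitrary local modes.
\end{remark}

\begin{remark}[Population updates]
By \eqref{eq:gap}, the population update of $\Omega^{(t-1)}$ in the sense of \cite{liang2018} is $(F_t)_+^{-1}$. Tracking it needs no burn-in. Since $C\succeq C\Omega C=(I-A)\Omega^{-1}(I-A)^T$, we have $BF\succeq AA^T+(I-A)(I-A)^T\succeq I/2$. Also $S_+^{-1}$ is the Frobenius projection of $S^{-1}$ onto the convex set $\{M\preceq BI\}$, and such projections are nonexpansive. At every good iteration, \eqref{eq:path} and Lemma \ref{lem:reg} thus give $\|\Omega^{(t)}-(F_t)_+^{-1}\|_F\le\sqrt2B\delta+2B\delta/(1-\delta)\le5B\delta$.
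\end{remark}

\subsection{Proof of Proposition \ref{prop:ex}}

Besides \eqref{eq:theirs}, Assumptions 1 and 2 of \cite{byrd} ask that $\|\Omega_x\|\le1/k_1$, that $1/(nv_0)>a_5\ell$, that $1/k_1+O(b\ell)<B<\sqrt{2nv_0}$, and that $b\ell$ be small enough. Here $b$ is the largest number of nonzero entries in a column of $\Omega_x$. The constant $a_1>0$ is arbitrary. The other constants stay bounded when two maximum absolute row sums do: $M_\Sigma$, that of $\Sigma_x$, and $M_\Gamma$, that of the inverse of the submatrix of $\Sigma_x\otimes\Sigma_x$ indexed by the support of $\Omega_x$.

All our examples have $I\preceq\Omega_x\preceq2I$, $M_\Sigma\le2$, $M_\Gamma\le4$ and $b\ell\to0$. Choose
\[
\frac1{nv_1}=\frac{2\tau}n=\lambda=\frac{\ell}{12},\qquad v_0=\frac{v_1}c,\qquad\frac{1-\eta}\eta=c^{-2},
\]
with $c$ a large constant. The assumptions then hold for large $n$ with $a_1=1/6$ and $\epsilon_0=k_1=1/2$.

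The slope of $-\log\pi$ on $(0,\infty)$ lies in $[n\lambda,2n\lambda]$. If $\|\Omega^{(t)}-\Omega_x\|\le1/2$, then $\Omega^{(t)}$ is interior to $\Theta$. In that case the first-order conditions show that $Z=(\Omega^{(t)})^{-1}-S_t$ satisfies
\begin{equation}\label{eq:kkt}
Z_{ii}=\lambda,\qquad|Z_{ij}|\le2\lambda,\qquad|Z_{ij}|\ge\lambda\ \text{ whenever }\Omega^{(t)}_{ij}\ne0.
\end{equation}
We always have $C_t\succeq I/4$. Let $\bar\Phi$ be the standard normal upper tail. A normal variable with any mean and with standard deviation at least $\sigma$ exceeds $u>0$ in absolute value with probability at least $\bar\Phi(u/\sigma)$.

\medskip\noindent(i) Here $F(I/s)=(2a^2+a)I$ with $a=s/(1+s)$, and $2a^2+a>1$ whenever $s>1$. The sample covariance of the $w_i$ tends to $2I$, and $\beta\to0$. By Lemmas \ref{lem:samp} and \ref{lem:reg} and induction, $\Omega^{(t)}\to I/s_t$ in probability, where $s_0=2$, $s_1=14/9$, and $s_t>1$ for all $t$.

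\medskip\noindent(ii) Let $p=\bar\Phi(4)$ and $T_n=\lceil p^{-2n}\rceil$. Given the past, with probability at least $p^n$ all $n$ imputed first coordinates exceed $2$ in absolute value, so that $(S_t)_{11}\ge4$. This happens for some $t\in[T_n/2,T_n]$ with probability at least $1-(1-p^n)^{T_n/2}\to1$. At such a $t$, the bound $\|\Omega^{(t)}-I\|\le1/2$ is impossible, since by \eqref{eq:kkt} it would give $(S_t)_{11}\le2$.

\medskip\noindent(iii) Let $b=\lfloor n^{1/2}(\log n)^{-3/4}\rfloor$. Let $\Omega_x$ be block diagonal with $\lceil(\log n)^{3/4}\rceil$ blocks equal to $I_b+b^{-1}\mathbf 1\mathbf 1^T$. Then $d\sim\sqrt n$, $|\Omega_x|_1=2d$, $M_\Sigma\le3/2$ and $M_\Gamma=4$.

Work on the event that the Frobenius errors at $t-1$ and $t$ are both at most $1/2$. There $\|(\Omega^{(t)})^{-1}-\Sigma_x\|_F\le1$. Since $\|F_t\|\le3$, Lemma \ref{lem:imp} and \eqref{eq:frob} give $\|\Sigma_x-F_t\|_F\le3$, and \eqref{eq:path} gives $\|F_t-S_t\|_F\le3\xi_t$. Hence $\|Z\|_F\le4+3\xi_t$, where $\EE\xi_t^2=2d(2d+1)/n=O(1)$. By \eqref{eq:kkt}, $\Omega^{(t)}$ has at most $\|Z\|_F^2/\lambda^2=O_P(n/\log n)$ nonzero entries. But $\Omega_x$ has $db\sim n(\log n)^{-3/4}$ entries of size at least $1/b$. Outside an event of vanishing probability, at least half of them are estimated as zero. The squared error is then at least $d/(2b)\to\infty$, a contradiction.

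\medskip\noindent(iv) Since $C_t\succeq I/4$, the $n\times d$ imputed data matrix can be represented as $Y+N/2$, where $N$ has independent standard normal entries and is independent of $Y$. Condition on $Y$ and on the first column of $N$. Then $(S_t)_{11}$ is fixed, and the entries $(S_t)_{1j}$, $j\ge2$, are independent normal variables with variance $(S_t)_{11}/(4n)$. If $(S_t)_{11}\ge1/4$, each exceeds $3\lambda$ in absolute value with probability at least $\bar\Phi(\sqrt{\log d})=d^{-1/2-o(1)}$. By Chebyshev's inequality, at least $d^{2/5}$ of them then do so, with conditional probability tending to one uniformly.

Suppose $\|\Omega^{(t)}-I\|\le1/2$. Then \eqref{eq:kkt} gives $(S_t)_{11}\ge2/3-\lambda\ge1/4$ for large $n$. Outside an event of vanishing probability, \eqref{eq:kkt} also shows that the first row of $(\Omega^{(t)})^{-1}$ has squared length at least $d^{2/5}\lambda^2\to\infty$. This contradicts $\|(\Omega^{(t)})^{-1}\|\le2$. \qed

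\end{document}
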